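# Estimation of the Number of Operating Sensors with Unreliable IDs and Unequal Rates: An Information Formula for Poisson Collection

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much an access point learns about a sensor network when it cannot tell which packets have a common sender. The sensors form a Poisson population, and each sends a Poisson stream of at most $\beta$ packets on average. The rates and packet distributions are otherwise arbitrary. We show that the Fisher information of any regular parameter equals an explicit series over collisions of all orders, up to a change of the collection time by the factor $\exp(\beta+2\sqrt\beta)$. In the regime where few sensors are heard, a companion series gives the time needed to distinguish any two networks, up to absolute constants. For finitely many known sensor classes of comparable sizes, with unknown but comparable rates, it also gives the minimax error for the number of sensors and for the class counts. This holds up to a factor in time that is independent of the network size and of the channel. Finally, consider $n\le N^{1-\varepsilon}$ packets from $N$ sensors of equal rates, with $N$ known within a factor of two. For every known channel on which the information diverges, we construct an asymptotically normal and efficient estimator of $N$.

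**Index Terms**

sensor networks, population size estimation, Poisson cluster processes, Fisher information, minimax estimation.

## I. INTRODUCTION

### A. The Problem and Operation Setup

Budianu, Ben-David and Tong [1] studied how a mobile access point can count the operating sensors of a network after hearing only a small fraction of them. Their Good-Turing estimator uses repeated IDs, and it becomes reliable once the number of packets is large compared with $\sqrt N$. The analysis assumes that every ID is read correctly and that all sensors are equally likely to be heard. The authors point out that realistic systems call for other collection models.

Both assumptions can fail at once. An ID may be too short or corrupted, or the receiver may have only a radio fingerprint. Rates vary with position and battery level. Unequal rates make it necessary to use triple and higher repetitions, and unreliable IDs hide those repetitions. The data are then a superposition of unlabeled clusters, whose likelihood is a sum over all partitions of the sample. We ask what such data reveal about the network, with no structure imposed on the packet distributions.

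### B. Summary of Results

Let $\kappa_k$ be the intensity of $k$-tuples of packets with a common sender, and $\rho_k$ the intensity of all $k$-tuples. Put

$$\mathcal I(z)=\sum_{k\ge1}\frac{z^k}{k!}\int\Big(\frac{d\dot\kappa_k}{d\rho_k}\Big)^2d\rho_k ,$$

where the dot denotes differentiation in a parameter of the network. Theorem 1 places the Fisher information of the whole collection between $\mathcal I(1/c)$ and $\mathcal I(c)$, with $c=\exp(\beta+2\sqrt\beta)$. The result is nonasymptotic, and the parameter may affect the size, the rates and the channel together. It says that the overlapping tuples can be treated as independent Poisson observations.

Theorem 2 is a global version, which compares two arbitrary networks. Theorem 3 shows that one estimator is near-minimax for every real functional of a class partition model with unknown rates. Theorem 4 gives exact asymptotic confidence intervals for the sampling scheme of [1] over an arbitrary known channel.

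As an application we compute the error exponent for noisy IDs and several rate levels. When the IDs are short, two levels can be counted with polynomially fewer than $N$ packets, but three levels cannot.

### C. Related work and organization

For exact IDs and equal rates, Gao and Yiu [2] proved asymptotic normality and moderate deviations for the estimator of [1]. For exact IDs and unequal rates, moments govern what can be distinguished. This was shown by Raskhodnikova et al. [3] and by Valiant [4], whose "wishful thinking" theorem is the closest precedent for the impossibility half of Theorem 2. Wu and Yang [5] found the optimal sample size for support estimation. Theorem 3 expresses minimax error through a modulus of continuity, as do Donoho and Liu [6] and Polyanskiy and Wu [7]. In all these works the observations can be grouped by source.

Without this grouping the data form a cluster process of Neyman-Scott type [8]. Such processes are commonly fitted from pairs of points [9], [10] or by Bayesian simulation [11]. The trace-contrast method of Fewster, Stevenson and Borchers [10] is the closest to our setting. We know of no earlier two-sided evaluation of the information in the full likelihood for general cluster distributions. Sharp results on hidden correspondences exist for the broken sample problem [12] and for permutation mixtures [13]. They concern hidden matchings and are stated through $\chi^2$ quantities.

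We use several classical tools: the convolution calculus and subset transform on configurations [14], Poisson chaos [15], and Le Cam's test-based and discretized one-step estimators [16].

Section II gives the model and Section III the estimator. Section IV contains the main results, Section V gives examples, and Section VI concludes. Most proofs are in the Appendix.

## II. THE MODEL

Packets take values in a standard Borel space $\mathcal Y$. The *type* of a sensor is a finite measure $w$ on $\mathcal Y$, and its *rate* is $|w|=w(\mathcal Y)$. A *network* is a finite measure $\Lambda$ on types of rate at most $\beta$, where $\beta>0$.

The sensors form a Poisson process with intensity $\Lambda$, and the network size $N$ is the total mass of $\Lambda$. Each sensor independently delivers a Poisson process of packets with intensity $w$. The access point observes only the multiset $\eta$ of all packets. Throughout,

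$$c\triangleq\exp(\beta+2\sqrt\beta).$$

A packet may contain a noisy ID, a time stamp and a measurement. A type can therefore describe a sensor whose class varies in time, or one that dies during collection, provided its own transmissions do not cause these changes.

Define

$$\kappa_k\triangleq\int w^{\otimes k}\Lambda(dw),\qquad \rho_k\triangleq\sum_{\sigma}\bigotimes_{B\in\sigma}\kappa_B ,$$

where $\sigma$ runs over the partitions of $\{1,\dots,k\}$ and $\kappa_B$ is $\kappa_{|B|}$ on the coordinates in $B$. Set $\rho_0=1$. Two properties are immediate:

$$\kappa_{j+l}(\,\cdot\times\mathcal Y^l)\le\beta^l\kappa_j\quad(j\ge1),\tag{1}$$

$$\kappa_k\le\rho_k,\qquad \rho_j\otimes\rho_l\le\rho_{j+l}.\tag{2}$$

Multiplying the collection time by $z$ multiplies $w$ by $z$, and $\kappa_k$ and $\rho_k$ by $z^k$.

**The class partition model.** There are $C$ classes. A sensor of class $\varphi$ has type $\beta vW$. Here $W$ is a random probability measure on $\mathcal Y$ with a known law, which describes the random ID and the channel of that class. The factor $v\in[b,1]$ is independent of $W$, and its law is unknown and may depend on the class. The class sizes $N(\varphi)\in[bM,M]$ are unknown, while $b>0$, $M$ and $\beta$ are known. Thus

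$$\kappa_k=\sum_\varphi m_{k\varphi}\lambda_{k\varphi},\qquad \lambda_{k\varphi}\triangleq M\beta^k\,\mathbb E_\varphi W^{\otimes k},\qquad b^{2k}\le m_{k\varphi}\le1,\tag{3}$$

with unknown coefficients $m_{k\varphi}=N(\varphi)\mathbb E_\varphi[v^k]/M$.

**The uniform model.** There are exactly $N$ sensors, with i.i.d. packet laws $W_1,\dots,W_N$. Each of exactly $n$ packets comes from an independently and uniformly chosen sensor. We write $P_k=\mathbb EW^{\otimes k}$. Distinct point masses $W_i$ give the model of [1].

For small $\beta$ it matters little whether the population is fixed or Poisson. Among $N$ sensors with i.i.d. types, the number heard is binomial with success probability at most $\beta$. Its total variation distance from the Poisson law of the same mean is at most $\beta$ [17]. The same bound therefore holds for the two laws of $\eta$.

## III. ESTIMATION OF THE NUMBER OF SENSORS AND CLASS HISTOGRAMS

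### A. Motivation: Counting Collisions

With exact IDs one counts the tuples that share a sender. With unreliable IDs, the natural weight of a tuple is $d\kappa_k/d\rho_k$, the probability of a common sender given its contents. A plain weighted count is contaminated by the fluctuations of smaller tuples. The centering introduced next removes them.

### B. Background: Centered Statistics on Configurations

A *configuration* $A$ is a finite multiset of packets. Subsets are counted with multiplicity, and $A+B$ denotes multiset union. We identify a sequence of symmetric measures $(\gamma_k)$ with the measure on configurations given by

$$\int f\,d\gamma=\sum_k\frac1{k!}\int_{\mathcal Y^k}f\,d\gamma_k .$$

The convolution $\gamma*\gamma'$ is the image of $\gamma\otimes\gamma'$ under union. Its unit $1$ is the point mass at $\emptyset$, and exponentials of measures are taken in this algebra. With $\kappa_0=0$ we have $\rho=e^{\kappa}$. Also $\int z^{|A|}d\rho<\infty$ for every $z>0$.

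Let $\hat\eta$ put unit mass on each subset of $\eta$. For bounded $g$ define

$$T_\Lambda(g)\triangleq\int g\,d(\hat\eta*e^{-\kappa}).\tag{4}$$

For example, if $g$ is supported on pairs, then

$$T_\Lambda(g)=\sum_{\{y,y'\}\subset\eta}g(y,y')-\sum_{y\in\eta}\int g(y,\cdot)\,d\kappa_1+\frac12\int g\,d(\kappa_1\otimes\kappa_1-\kappa_2).$$

Given a reference network with measures $\kappa^\circ,\rho^\circ$, and given $z>0$, put

$$\|f\|_z^2\triangleq\int z^{|A|}f^2d\rho^\circ,\qquad \|\delta\|_z\triangleq\Big\|\frac{d\delta}{d\rho^\circ}\Big\|_z,\qquad g_\delta\triangleq z^{|A|}\frac{d\delta}{d\rho^\circ}$$

for a function $f$ and a signed measure $\delta$. Then

$$\int g_\delta\,d\delta=\|g_\delta\|_{1/z}^2=\|\delta\|_z^2 .\tag{5}$$

### C. The Estimator

Let $\mathcal F$ be any subfamily of the class partition model, and let $\alpha\in(0,1)$. As reference take the network with all $m_{k\varphi}=1$, and set $z=1/(4(C+1)^2c)$. Call $\Lambda'\in\mathcal F$ *acceptable* if

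$$\sup_{\Lambda''\in\mathcal F}\Big\{T_{\Lambda'}(g_{\kappa''-\kappa'})-\frac2\alpha\|\kappa''-\kappa'\|_z\Big\}<1.\tag{6}$$

In words, the data do not point significantly from $\Lambda'$ toward any competitor.

By dominated convergence, the expression in braces is continuous in the two coefficient arrays, which lie in a compact product of intervals. So (6) is an open condition. Let $\hat\Lambda$ be the first acceptable member of a fixed sequence in $\mathcal F$ whose arrays are dense among those of $\mathcal F$. If there is none, take the first member.

A functional $\Psi(\Lambda)$, such as $N$ or $N(\varphi)$, is estimated by $\Psi(\hat\Lambda)$.

## IV. A PERFORMANCE ANALYSIS BASED ON POISSON CHAOS

### A. The Fisher Information

The analysis rests on the following two-sided bound, which treats all orders at once.

*Proposition 1:* For every network $\Lambda$ and every bounded $g$ with $g(\emptyset)=0$, we have $\mathbb E_\Lambda T_\Lambda(g)=0$ and

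$$\int c^{-|A|}g^2d\rho\ \le\ \mathbb E_\Lambda T_\Lambda(g)^2\ \le\ \int c^{|A|}g^2d\rho .$$

*Proof:* see the Appendix. □

The nonempty packet sets of the individual sensors, which we call clusters, form a Poisson process $\xi$ on configurations. Its intensity $\mu$ has components $\mu_k=\int e^{-|w|}w^{\otimes k}d\Lambda$ for $k\ge1$. Define

$$\mathcal Kf(B)\triangleq\sum_{\emptyset\ne A\subset B}f(A).$$

The factorial moment measures of a Poisson process are the powers of its intensity. Hence

$$e^{-\beta}\kappa\le\mu\le\kappa,\qquad \int\mathcal Kf\,d\mu=\int f\,d\kappa .\tag{7}$$

Call a family $\Lambda_\theta$ *regular* at $\theta$ if $\sqrt{\mu_\theta}$ is differentiable in $L^2$, with derivative $\frac12a\sqrt{\mu_\theta}$ for some $a\in L^2(\mu_\theta)$. By (7), the derivative of $\kappa$ is then given by $\int f\,d\dot\kappa=\int a\,\mathcal Kf\,d\mu$.

*Theorem 1:* For every regular family, the Fisher information $F$ of the observation $\eta$ satisfies

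$$\mathcal I(1/c)\le F\le\mathcal I(c),\qquad \mathcal I(z)\triangleq\int z^{|A|}\Big(\frac{d\dot\kappa}{d\rho}\Big)^2d\rho .$$

*Proof:* The process $\xi$ is differentiable in quadratic mean with score $\int a\,d(\xi-\mu)$. Differentiability in quadratic mean passes to any statistic, whose score is the conditional expectation of the original score [18]. Let $S$ be the resulting score of $\eta$. The chaos expansion (12) in the Appendix gives

$$\mathbb E[S\,T_\Lambda(g)]=\int a\,\mathcal Kg\,d\mu=\int g\,d\dot\kappa .\tag{8}$$

Take $g(A)=\prod_{y\in A}u(y)$ with $-1\le u\le0$. Then $T_\Lambda(g)$ is a positive multiple of $\prod_{y\in\eta}(1+u(y))$. These products span a dense subspace of $L^2(\eta)$, by uniqueness of Laplace functionals. The value $g(\emptyset)$ only adds a constant to $T_\Lambda(g)$. Therefore

$$F=\mathbb ES^2=\sup_{g\text{ bounded},\ g(\emptyset)=0}\Big\{2\int g\,d\dot\kappa-\mathbb ET_\Lambda(g)^2\Big\}.$$

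Insert each bound of Proposition 1 and maximize pointwise, truncating the maximizer if it is unbounded. □

For a vector parameter the theorem applies in each direction separately. This includes directions in which the low-order terms cancel, and those determine the accuracy of counting when the rates are unknown.

### B. Distinguishing Two Networks

For networks $\Lambda,\Lambda'$ let $\bar\rho=e^{\kappa+\kappa'}$, and define

$$\Delta(z)=\Delta(z;\Lambda,\Lambda')\triangleq\sum_{k\ge1}\frac{z^k}{k!}\int\Big(\frac{d(\kappa_k-\kappa'_k)}{d\bar\rho_k}\Big)^2d\bar\rho_k .$$

Note that $\Delta(Lz)\ge L\Delta(z)$ for $L\ge1$. Put $c_1\triangleq32c\,e^{8c\beta}$.

*Theorem 2:* For any two networks, the least sum $P_e$ of the two error probabilities of a test between them satisfies

$$1-\sqrt{\Delta(c_1)}\ \le\ P_e\ \le\ \frac{13}{\Delta(1/c)} .$$

*Proof:* see the Appendix. □

To read this as a sample size, let $\Delta(\tau_0)=1$ and suppose $\beta\tau_0\le10^{-4}$. Multiplying the collection time by $\tau$ replaces $\beta$ by $\tau\beta$ and $\Delta(z)$ by $\Delta(\tau z)$. For $\tau\le100\tau_0$ the constants satisfy $c<1.25$ and $c_1<44$. So $P_e>1/4$ at time $\tau_0/100$, and $P_e<1/4$ at time $100\tau_0$.

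### C. The Minimax Error

Let $\Psi$ be a real functional on $\mathcal F$. Let $e_\alpha$ be the infimum of those $e$ for which some estimator satisfies $\mathbb P_\Lambda\{|\hat\Psi-\Psi(\Lambda)|>e\}\le\alpha$ throughout $\mathcal F$. Define

$$\omega(z)\triangleq\sup\{|\Psi(\Lambda)-\Psi(\Lambda')|:\ \Lambda,\Lambda'\in\mathcal F,\ \Delta(z;\Lambda,\Lambda')\le1\}.$$

*Theorem 3:* Let $\mathcal F$ be any subfamily of the class partition model. Let $0<\alpha\le1/10$ and $z_0=\alpha^2b^2/(100(C+1)^2c)$. The estimator (6) satisfies

$$\mathbb P_\Lambda\{\Delta(z_0;\hat\Lambda,\Lambda)\le1\}\ge1-\alpha\qquad\text{for all }\Lambda\in\mathcal F.$$

For every functional $\Psi$,

$$\tfrac12\,\omega(2c_1)\le e_\alpha\le\omega(z_0).$$

*Proof:* see the Appendix. □

The family need not be convex, and $\Psi$ need not be linear. For $\beta\le1$, the two arguments of $\omega$ differ by a factor bounded in terms of $C$, $b$ and $\alpha$ only.

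### D. Confidence Intervals in the Uniform Model

For the uniform model take $\kappa_k=n^kN^{1-k}P_k$, and define

$$I(n,N)\triangleq\sum_{k\ge2}(k-1)^2\,\frac{n^k}{k!\,N^{k-1}}\int\frac{d\kappa_k}{d\rho_k}\,dP_k .\tag{9}$$

Apart from the factor $(k-1)^2$, the $k$th term counts the $k$-fold collisions. Each is weighted by the probability, given its contents, that it is genuine.

*Theorem 4:* Fix $\varepsilon>0$. Consider any sequence of uniform models with $M\to\infty$ and $n=O(M^{1-\varepsilon})$, where $N$ is known to lie in $[M,2M]$. The law of $W$ is known and may vary arbitrarily along the sequence.

(a) If $I(n,M)$ is bounded, no estimator has $\hat N/N\to1$ in probability uniformly in $N$.

(b) If $I(n,M)\to\infty$, there is a randomized estimator such that, along every sequence $N\in[M,2M]$,

$$\sqrt{I(n,N)}\,\log(\hat N/N)\Rightarrow\mathcal N(0,1).$$

(c) In case (b), every estimator $\tilde N$ and every $t>0$ satisfy

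$$\limsup\ \min_N\mathbb P_N\big\{\sqrt{I(n,N)}\,|\log(\tilde N/N)|\le t\big\}\le2\Phi(t)-1,$$

where $\Phi$ is the standard normal distribution function.

*Proof:* see the Appendix. □

Thus the interval $\hat N\exp(\pm t/\sqrt{I(n,\hat N)})$ has asymptotic coverage $2\Phi(t)-1$, and no other choice of center gives better worst-case coverage.

## V. EXAMPLES

### A. Exact IDs

Let the IDs have a common atomless law, be independent of the rates, and be read without error. Then $d\kappa_k/d\rho_k=1$ on the diagonal, which carries $\kappa_k$. With $u_k=\int|w|^kd\Lambda$,

$$\Delta(z)=\sum_k\frac{z^k}{k!}\frac{(u_k-u_k')^2}{u_k+u_k'}.$$

This is a moment criterion of the kind used in [3], [4]. In the uniform model with $n=o(N)$, (9) gives $I\sim n^2/(2N)$. This agrees with the quadratic behavior, at small relative errors, of the exponent in [1, eq. (24)].

### B. Noisy IDs with Several Rate Levels

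Let an ID consist of $d$ i.i.d. symbols, read through a fixed memoryless channel with finite alphabets. Let $p_k$ be the joint law of $k$ readings $Y_1,\dots,Y_k$ of one symbol, and put $p_\sigma=\bigotimes_{B\in\sigma}p_B$.

The sensors have $q$ possible rates $\beta v_j$, with fixed known $0<v_1<\dots<v_q\le1$. The sizes $N_j\in[M/(2q),M/q]$ of the rate levels are unknown. Let $M=e^{dR}$ and $\beta M=e^{dr}$ with $0<r<R$, so that the number of packets is of order $e^{dr}$. Define $r_k$ by

$$kr_k\triangleq(k-1)R+\min_{Q\ll p_k}\Big\{D(Q\|p_k)+\max_\sigma\Big[(|\sigma|-1)R-\mathbb E_Q\log\frac{p_k}{p_\sigma}\Big]\Big\}.$$

*Proposition 2:* Let $E_q$ be the $q$th largest of the numbers $k(r-r_k)$, $k\ge1$. For $\Psi=N/M$ and fixed $\alpha\le1/10$,

$$\lim_{d\to\infty}-\frac1d\log e_\alpha=\frac12\max(E_q,0).$$

*Proof:* see the Appendix. □

The error decays exponentially exactly when $r$ exceeds $q$ of the numbers $r_1=0,r_2,r_3,\dots$. Two cases are explicit. Assume that the mutual information $I_2$ between $Y_1$ and $Y_2$ is positive.

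*Long IDs, $R\le I_2$.* The chain rule gives $D(p_k\|p_\sigma)\ge(|\sigma|-1)I_2$. Taking $Q=p_k$ shows that $r_k=(1-1/k)R$. The threshold is $N^{1-1/q}$ packets, as with exact IDs.

*Short IDs, $R\ge2\ell$.* Here $e^{-\ell}$ is the least positive value of $p_1$. Since $p_k/p_1^{\otimes k}\le e^{(k-1)\ell}$, the partition into singletons gives $kr_k\ge(k-1)(2R-\ell)$. Hence $r_k\ge R$ for all $k\ge3$. On the other hand, $Q=p_2$ gives $r_2\le R-\frac12\min(R,I_2)$. Two rate levels can therefore be counted with polynomially fewer than $N$ packets, whereas three levels require at least $N^{1-o(1)}$.

## VI. CONCLUSIONS

Under Poisson collection with bounded rates, the information in unlabeled packets is described by one series, whatever the channel. The series controls Fisher information and testing for general networks, and minimax estimation in the class partition model. In the uniform model with polynomially fewer packets than sensors, it gives the exact asymptotic variance.

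The results have limits. The constants deteriorate when each sensor is heard many times. The estimators require known class laws, and we make no claim about their computational cost. The error bound of Theorem 2 is polynomial in $\Delta$, so a large deviation theory like that of [1] remains to be developed for general channels.

## APPENDIX

### Proof of Proposition 1

We first treat one cluster. For $t>0$, the Cauchy-Schwarz inequality gives

$$(\mathcal K|f|(B))^2\le(1+t)^{|B|}\sum_{\emptyset\ne A\subset B}t^{-|B\setminus A|}f(A)^2 .$$

Integrate against $z^{|B|}\kappa(dB)$. The terms with $|A|=j$ and $|B|=j+l$ carry the coefficient $1/(j!\,l!)$. Applying (1) and summing over $l$ yields

$$\int z^{|B|}(\mathcal K|f|)^2d\kappa\le e^{\beta z(1+t)/t}\int(z(1+t))^{|A|}f^2d\kappa .\tag{10}$$

Take $t=\sqrt\beta$. With $z=1$, (7) and $|A|\ge1$ give the right inequality in

$$\int c^{-|A|}f^2d\kappa\le\int(\mathcal Kf)^2d\mu\le\int c^{|A|}f^2d\kappa .\tag{11}$$

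For the left inequality, Möbius inversion gives $|f|\le\mathcal K|\mathcal Kf|$ on nonempty configurations. Apply (10) to $\mathcal Kf$ with $z=1/(1+t)$, and use $\kappa\le e^\beta\mu$:

$$\int(1+t)^{-|A|}f^2d\kappa\le e^{\sqrt\beta+\beta}\int(\mathcal Kf)^2d\mu .$$

This proves (11).

We now use the following facts [15, Ch. 12]. Let $\xi^{(p)}$ be the sum over ordered $p$-tuples of distinct points of $\xi$. For symmetric $f\in L^2(\mu^{\otimes r})$ and finite $\mu$, the multiple integral is

$$\mathsf I_r(f)=\sum_{p=0}^r\binom rp(-1)^{r-p}\int f\,d\xi^{(p)}d\mu^{\otimes(r-p)} .$$

For $r\ge1$ these integrals are centered, different orders are orthogonal, and $\mathbb E\,\mathsf I_r(f)^2=r!\int f^2d\mu^{\otimes r}$.

Suppose that $g$ vanishes on large configurations, and put $g^{(r)}(A_1,\dots,A_r)=g(A_1+\dots+A_r)$. A subset of $\eta$ is a union of nonempty subsets of distinct clusters. Expand $\hat\eta$ in this way, and expand $e^{-\kappa}$ using (7). Collecting the terms with $r$ factors gives

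$$T_\Lambda(g)=g(\emptyset)+\sum_{r\ge1}\frac1{r!}\,\mathsf I_r(\mathcal K^{\otimes r}g^{(r)}).\tag{12}$$

For $g(\emptyset)=0$, therefore,

$$\mathbb ET_\Lambda(g)^2=\sum_{r\ge1}\frac1{r!}\int(\mathcal K^{\otimes r}g^{(r)})^2d\mu^{\otimes r}.$$

Apply (11) in each of the $r$ variables. The resulting bounds are

$$\sum_r\frac1{r!}\int c^{\pm|A|}g^2\,d\kappa^{*r}=\int c^{\pm|A|}g^2d\rho .$$

For general bounded $g$, truncate in $|A|$. The statistics are dominated by a constant times $2^{|\eta|}$, which is square integrable. So the bounds, and also (8), pass to the limit. □

### A Lemma on Incorrect Centering

*Lemma 1:* Let $\kappa,\kappa'\le\kappa^\circ$, $\delta=\kappa-\kappa'$ and $0<z\le1/c$. Suppose $|g|\le z^{|A|}d\kappa^\circ/d\rho^\circ$. Then

$$T_{\Lambda'}(g)=\int g\,d\delta+T_\Lambda(g)+T_\Lambda(\tilde g)+R_0,$$

where $\tilde g(A)=\mathbf 1_{A\ne\emptyset}\int g(A+B)\,(e^\delta-1)(dB)$, the term $R_0$ is deterministic, and

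$$|R_0|\le\tfrac1{10}\|\delta\|_z^2,\qquad \|\tilde g\|_{1/z}\le\tfrac15\|\delta\|_z .$$

*Proof:* The identity follows from $e^{-\kappa'}=e^{-\kappa}*e^\delta$, with $R_0=\int g\,d(e^\delta-1-\delta)$.

Let $f_1,f_2\ge0$ be supported on sizes $i,j\ge1$, and let $0\le\gamma\le\rho^\circ$ be supported on size $l\ge0$. By (2),

$$\int|g|\,d(f_1\rho^\circ*f_2\rho^\circ*\gamma)\le\frac{z^{i+j+l}}{i!\,j!\,l!}\int f_1\otimes f_2\otimes1\ d\kappa^\circ_{i+j+l}.$$

Apply Cauchy-Schwarz, then (1) to each factor, and then $\kappa^\circ\le\rho^\circ$. This gives

$$\int|g|\,d(f_1\rho^\circ*f_2\rho^\circ*\gamma)\le\frac{(z\beta)^{l+(i+j)/2}}{l!\sqrt{i!\,j!}}\,\|f_1\|_z\|f_2\|_z .\tag{13}$$

Sum over $i,j,l$, using Cauchy-Schwarz in $i$ and $j$. Since $z\beta\le\beta e^{-2\sqrt\beta}\le e^{-2}$, all $f_1,f_2\ge0$ vanishing at $\emptyset$ satisfy

$$\int|g|\,d(f_1\rho^\circ*f_2\rho^\circ*\rho^\circ)\le e^{z\beta}(e^{z\beta}-1)\|f_1\|_z\|f_2\|_z\le\tfrac15\|f_1\|_z\|f_2\|_z .$$

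Because $|\delta|\le\kappa^\circ$, we have

$$|e^\delta-1|\le|\delta|*\rho^\circ,\qquad |e^\delta-1-\delta|\le\tfrac12|\delta|*|\delta|*\rho^\circ.$$

Take $f_2=|d\delta/d\rho^\circ|$. The choice $f_1=f_2$ bounds $R_0$. Leaving $f_1$ arbitrary bounds $\tilde g$ by duality. □

In this setting Proposition 1 also gives, for bounded $f$ with $f(\emptyset)=0$,

$$\mathbb E_\Lambda T_\Lambda(f)^2\le\|f\|_{1/z}^2 .\tag{14}$$

### Proof of Theorem 2

Use the reference network $\Lambda+\Lambda'$. With $\delta=\kappa-\kappa'$ we have $\Delta(z)=\|\delta\|_z^2$.

For the upper bound let $z=1/c$ and $\Delta=\Delta(1/c)$. Consider $T_{\Lambda'}(g_\delta)$. By (5) and (14), under $\Lambda'$ it has mean $0$ and variance at most $\Delta$. By Lemma 1, under $\Lambda$ it has mean at least $0.9\Delta$ and variance at most $1.44\Delta$. With the threshold $0.4\Delta$, Chebyshev's inequality gives $P_e\le(6.25+5.76)/\Delta$.

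For the lower bound let $\Lambda_t=(1-t)\Lambda'+t\Lambda$, with tuple intensity $\rho^t$. This family is regular for $0<t<1$, and $\dot\kappa=\delta$. Let $s=d\delta/d\rho^\circ$ and $t\le1/2$. We have $\rho^{1/2}\ge2^{-|A|}\rho^\circ$. By (2),

$$\rho^{1/2}-\rho^t=\int_t^{1/2}\delta*\rho^u\,du\le\tfrac12|\delta|*\rho^\circ\le\tfrac12(\mathcal K|s|)\rho^\circ .$$

On the set $G=\{A:\mathcal K|s|(A)\le2^{-|A|}\}$ it follows that $\rho^t\ge2^{-|A|-1}\rho^\circ$. So $G$ contributes at most $2\Delta(2c)$ to $\mathcal I(c)$.

Outside $G$, use $|\delta|\le\kappa^\circ$ and $\rho^t\ge t\kappa^\circ$. The contribution is at most

$$\frac1t\int_{G^c}c^{|A|}d\kappa^\circ\le\frac1t\int(4c)^{|A|}(\mathcal K|s|)^2d\kappa^\circ\le\frac{e^{8c\beta}}t\Delta(8c).$$

The last step is (10) with its parameter $t$ equal to $1$. Theorem 1 now gives $F(t)\le2e^{8c\beta}\Delta(8c)/t$. The symmetric bound holds for $t\ge1/2$.

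The total variation distance between the endpoints is therefore at most

$$\frac12\int_0^1\sqrt{F(t)}\,dt\le2\sqrt{e^{8c\beta}\Delta(8c)}\le\sqrt{\Delta(c_1)} .$$

Since $P_e$ is one minus this distance, the proof is complete. □

### Proof of Theorem 3

Use the reference and the value of $z$ from Section III-C, and let $\Lambda$ be the true network. A difference of two members of $\mathcal F$ has the form $\delta=\sum_ih_i\lambda_i$, where $i=(k,\varphi)$ and $|h_i|\le1$. We bound the random terms of Lemma 1, with $g=g_\delta$, simultaneously for all such $\delta$.

For each $k$ choose a $\|\cdot\|_z$-orthonormal basis of the span of $\lambda_{k1},\dots,\lambda_{kC}$. Denote all these basis measures by $\zeta_j$. Then $\delta=\sum_ju_j\zeta_j$ with $\sum_ju_j^2=\|\delta\|_z^2$. Hence

$$|T_\Lambda(g_\delta)|\le Z_1\|\delta\|_z,\qquad Z_1^2\triangleq\sum_jT_\Lambda(g_{\zeta_j})^2 .$$

Proposition 1 gives $\mathbb EZ_1^2\le C\sum_{k\ge1}(cz)^k\le1$.

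To treat $\tilde g$, expand $g_\delta=\sum_ih_ig_{\lambda_i}$ and

$$e^\delta-1=\sum_ju_j\zeta_j*\sum_{p\ge0}\ \sum_{i_1,\dots,i_p}h_{i_1}\cdots h_{i_p}\frac{\lambda_{i_1}*\dots*\lambda_{i_p}}{(p+1)!}.$$

This writes $\tilde g$ as a combination of fixed functions, indexed by $(i,j,i_1,\dots,i_p)$, with coefficients at most $\|\delta\|_z$ in absolute value.

Suppose $i$ has order $k$. A term vanishes unless the orders of $j,i_1,\dots,i_p$ sum to less than $k$. There are at most $C(C+1)^{l-1}$ such sequences of total order $l$. So at most $(C+1)^k$ terms remain for this $k$.

Each measure $\lambda_{i_1}*\dots*\lambda_{i_p}/(p+1)!$ is at most $\rho^\circ$. By (13) and duality, each remaining function has $\|\cdot\|_{1/z}$-norm at most $(z\beta)^{k/2}\le(2(C+1))^{-k}$. Let $Z_2$ be the sum of $|T_\Lambda(\cdot)|$ over all these functions. By (14),

$$|T_\Lambda(\tilde g)|\le Z_2\|\delta\|_z,\qquad \mathbb EZ_2\le\sum_{k\ge2}2^{-k}\le1 .$$

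With probability at least $1-\alpha$ we have $Z_1+Z_2\le2/\alpha$. On this event $\Lambda$ is acceptable, and hence so is $\hat\Lambda$. Put $\Lambda''=\Lambda$ in (6) and let $D=\|\kappa-\hat\kappa\|_z$. Lemma 1 and (5) give

$$0.9D^2-2D/\alpha<2D/\alpha+1,$$

so $D\le5/\alpha$.

By (3), any pair in $\mathcal F$ satisfies

$$b^{2|A|}\rho^\circ\le\bar\rho\le2^{|A|}\rho^\circ .\tag{15}$$

Thus $\Delta(b^2z)\le D^2$, and $\Delta(z_0)\le(\alpha^2/25)\Delta(b^2z)\le1$. This proves the first claim and the upper bound on $e_\alpha$.

If a pair has $\Delta(2c_1)\le1$, Theorem 2 gives $P_e\ge1-1/\sqrt2>2\alpha$. An estimator with error less than $|\Psi(\Lambda)-\Psi(\Lambda')|/2$ at level $\alpha$ would give a test with $P_e\le2\alpha$. This proves the lower bound. □

### Proof of Theorem 4

*Reduction to Poisson collection.* For $\nu=e^\theta\in[M/2,4M]$, consider the network of size $\nu$ with types $(m/\nu)W$. This family is regular, with

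$$\kappa_k=m^k\nu^{1-k}P_k,\qquad \dot\kappa_k=(1-k)\kappa_k.$$

It is a class partition model with $C=1$, $b=1/8$, size bound $4M$ and $\beta=2m/M\to0$.

To construct an estimator, take $m=n-n^{2/3}$ and keep the first $\mathrm{Poisson}(m)$ packets. For the lower bounds, take $m=n+n^{2/3}$, order the Poisson sample at random and keep the first $n$ packets. If $n\to\infty$, either operation fails with probability $o(1)$. This holds in case (b), since $I(n,M)=O(n^2/M)$. In case (a) we may first increase $n$ to at least $\sqrt M$, which keeps $I$ bounded.

Replacing the Poisson population by $\lfloor\nu\rfloor$ sensors costs $O(\beta)$ in total variation, by Section II. The rounding is negligible because $I=o(M)$. It therefore suffices to treat the Poisson family.

Fix an integer $k_0\ge2+2/\varepsilon$. The total mass of $\kappa_k$ is at most $4M\beta^k$. So the terms with $k>k_0$ contribute $o(1)$ to $\mathcal I(z)$, for bounded $z$. By Theorem 1,

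$$F(\theta)=(1+o(1))I(n,\nu)+o(1)\tag{16}$$

uniformly in $\nu$. Each term with $k\le k_0$ changes by a bounded factor over the range of $\nu$, and by a factor $1+o(1)$ when $\theta$ changes by $o(1)$.

If $I(n,M)$ is bounded, so is $F$. The laws at two parameters a small fixed distance apart are then within total variation $1/2$. This proves (a). From now on $J\triangleq I(n,M)\to\infty$.

*The estimator.* For $z$ bounded away from $0$ and $\infty$, the preceding remarks give

$$\|\kappa_\theta-\kappa_{\theta'}\|_z^2\asymp J(\theta-\theta')^2 .$$

With (15), they also show that $\Delta(z)$ is at least a constant times $z^{k_0}J(\theta-\theta')^2$ for $z\le1$. Theorem 3 with $\alpha=1/\log J$ thus gives an estimate of $\theta$ with error at most $J^{-1/2}(\log J)^{O(1)}$, with probability tending to one.

Round this estimate to the nearest point $\theta_0$ of a grid of spacing $J^{-1/3}$. Set

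$$g=\mathbf 1_{|A|\le k_0}\frac{d\dot\kappa_{\theta_0}}{d\rho_{\theta_0}},\qquad \hat\theta=\theta_0+\frac{T_{\theta_0}(g)}{\int g\,d\dot\kappa_{\theta_0}},\qquad \hat N=e^{\hat\theta}.$$

With probability tending to one, $\theta_0$ is one of the two grid points adjacent to $\theta$. We may therefore analyze it as a deterministic point with $|\theta_0-\theta|\le J^{-1/3}$.

Let $\delta=\kappa_\theta-\kappa_{\theta_0}$, so that $\|\delta\|_{1/c}^2=O(J^{1/3})$. By (3), a fixed multiple of $g$ satisfies the hypothesis of Lemma 1. Taylor's formula gives

$$\int g\,d\delta=(\theta-\theta_0)\int g\,d\dot\kappa_{\theta_0}+O(J^{1/3}).$$

Lemma 1 and (14) then yield

$$(\hat\theta-\theta)\int g\,d\dot\kappa_{\theta_0}=T_\theta(g)+O_P(J^{1/3}).$$

Let $S$ be the score at $\theta$, and write $I=I(n,\nu)$. By Proposition 1, (8) and (16), each of $\mathbb ET_\theta(g)^2$, $\mathbb E[ST_\theta(g)]$, $\mathbb ES^2$ and $\int g\,d\dot\kappa_{\theta_0}$ equals $(1+o(1))I$. Hence $\mathbb E(T_\theta(g)-S)^2=o(I)$, and

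$$\sqrt I(\hat\theta-\theta)=S/\sqrt I+o_P(1).\tag{17}$$

This holds along every sequence $\nu\in[2M/3,3M]$.

*Normality.* Fix a sequence $\nu\in[M,2M]$, and put $Z=\sqrt I(\hat\theta-\theta)$. Let $\mathbb P_h$ be the law at $\theta+h/\sqrt I$, and $S_h$ its score in $h$. By (16) and (17), uniformly for bounded $h$, we have $\mathbb E_hS_h^2\to1$ and $S_h-(Z-h)\to0$ in $\mathbb P_h$-probability.

Let $\psi$ be a uniformly bounded statistic that vanishes when $|Z|>L$, for a fixed $L$. By uniform integrability,

$$\frac d{dh}\mathbb E_h[\psi e^{-hZ+h^2/2}]=\mathbb E_h[\psi e^{-hZ+h^2/2}(S_h-Z+h)]\to0 .$$

Integrate from $0$ to $h$ and absorb the bounded exponential factor into $\psi$. This gives

$$\mathbb E_h\psi=\mathbb E_0[\psi e^{hZ-h^2/2}]+o(1),\tag{18}$$

uniformly in such $\psi$ and in bounded $h$.

Take $\psi=\mathbf 1_{|Z|\le L}$ and then let $L\to\infty$. Since $Z$ is tight under each $\mathbb P_h$, every subsequential limit law of $Z$ under $\mathbb P_0$ has moment generating function $e^{h^2/2}$. This proves (b).

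*Optimality.* The argument above applies to either choice of $m$. Center at $\nu=3M/2$, let $\tilde h$ be any estimator of $h$, and put $L=H+\sqrt H$ for a fixed $H$. For $|h|\le H$ we have $\mathbb P_h\{|Z|>L\}\le1/H+o(1)$. Also

$$\int_{|h-\tilde h|\le t}e^{hZ-h^2/2}dh\le\sqrt{2\pi}\,e^{Z^2/2}(2\Phi(t)-1),$$

and (b) gives $\mathbb E_0[\mathbf 1_{|Z|\le L}\sqrt{2\pi}e^{Z^2/2}]\to2L$. By (18),

$$\limsup\frac1{2H}\int_{-H}^H\mathbb P_h\{|\tilde h-h|\le t\}\,dh\le\frac1H+\frac LH(2\Phi(t)-1).$$

Let $H\to\infty$. On each such neighborhood $I$ varies by a factor $1+o(1)$, and $\Phi$ is continuous. This proves (c). □

### Proof of Proposition 2

The reference network has $\kappa_k^\circ=M\beta^kp_k^{\otimes d}$. Put

$$x_k\triangleq\frac1{k!}\int\frac{d\kappa^\circ_k}{d\rho^\circ_k}\,d\kappa^\circ_k\le\frac{M\beta^k}{k!}.$$

Within a factor depending only on $k$, the integrand equals $\min_\sigma M^{1-|\sigma|}p_k^{\otimes d}/p_\sigma^{\otimes d}$. There are polynomially many joint types $Q$, and each has probability $e^{-dD(Q\|p_k)+o(d)}$. Hence $x_k=e^{dk(r-r_k)+o(d)}$ for fixed $k$. For fixed $z$, the sum of $z^kx_k$ over $k>R/(R-r)$ tends to zero.

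For two networks let $h_j=(N_j-N_j')/M$ and $L_k(h)=\sum_jh_jv_j^k$. Their values of $\Psi$ differ by $L_0(h)$. By (15), with $b=\min(v_1,1/2)$,

$$\sum_{k\ge1}(z/2)^kx_kL_k(h)^2\le\Delta(z)\le\sum_{k\ge1}(z/b^2)^kx_kL_k(h)^2 .$$

Any $q$ of the forms $L_0,L_1,\dots$ are linearly independent. Indeed, a nonzero polynomial with at most $q$ terms has at most $q-1$ positive roots.

Suppose $\Delta(z_0)\le1$. The $q$ forms with the largest exponents $k(r-r_k)$ are then each at most $e^{-dE_q/2+o(d)}$ in absolute value. The same follows for $L_0(h)$, which is also at most $1$.

Conversely, choose $h$ annihilated by the first $q-1$ of these forms, with $L_0(h)=1$. Multiply it by $e^{-d\max(E_q,0)/2-d\epsilon}$, for any $\epsilon>0$. For large $d$ this is the difference of two admissible networks, and $\Delta(2c_1)\to0$. Theorem 3 now gives both bounds. □
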